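\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\Enc}{\mathrm{Enc}}

\title{Exhaustive Search Is Nearly Optimal\\ for Learning Regular Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regular expression of size $s$ can be learned from labeled strings of length $N$ in time $2^{O(s)}\poly(N)$ by trying every candidate. Attias, Reyzin, Srebro and Vardi ruled out polynomial time, even under the uniform distribution, assuming local pseudorandom generators. We show that almost the full exponential cost is necessary. If low-noise learning parity with noise (LPN) is as hard as the known algorithms suggest, then improper learning under the uniform distribution takes time $2^{\Omega(s/\log^3 s)}$. This holds for plain binary expressions, for strings of length $\poly(s)$, and for every inverse-polynomial advantage. In particular, expressions of size $\log N\,(\log\log N)^4$ cannot be learned in polynomial time, whereas those of size $O(\log N)$ can. Under the same assumption, distribution-free learning with membership queries takes time $2^{s/\poly(\log s)}$.
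\end{abstract}

\section{Introduction}

How much faster than exhaustive search can a regular expression (RE) be learned? There are only $2^{O(s)}$ expressions of size $s$, so time $2^{O(s)}\poly(N)$ suffices on strings of length $N$. In the other direction, Attias, Reyzin, Srebro and Vardi~\cite{ARSV} proved that REs of size $N^\epsilon$ cannot be learned in polynomial time with constant advantage under the uniform distribution, assuming local pseudorandom generators (PRGs). They also ruled out polynomial-time distribution-free learning with membership queries (MQ).

These results leave open the whole range between superpolynomial and exponential time, and their hard instances lie far from its upper end. The targets used for the uniform distribution read only $O(\log N)$ input bits. The targets used for membership queries are DNFs, which can be learned in time $2^{\widetilde O(N^{1/3})}$~\cite{KS}.

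We determine the exponent in both models up to a polylogarithmic factor, under a quantitative form of the LPN assumption. Table~\ref{tab} compares the bounds. The main result is Theorem~\ref{thm:main}, for the uniform distribution.

\begin{table}[h]
\centering
\caption{Time needed to learn plain REs of size $s$ on $\{0,1\}^N$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Model & Lower bound of \cite{ARSV} & This paper & Upper bound\\
\midrule
PAC, uniform & superpolynomial$^{\mathrm a}$ & $2^{\Omega(s/\log^3s)}$ & $2^{O(s)}\poly(N)$\\
PAC+MQ, distribution-free & superpolynomial$^{\mathrm b}$ & $2^{s/\poly(\log s)}$ & $2^{O(s)}\poly(N)$\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.92\linewidth}\small
$^{\mathrm a}$ For $s=N^\epsilon$ and constant advantage, assuming local PRGs.\\
$^{\mathrm b}$ For $s=N^\epsilon$, assuming one-way functions and hardness of learning DNFs.\\
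The new bounds use Assumption~\ref{ass}. The first already holds for $N=\poly(s)$, and the second for $N=s^{O(\log s)}$.
\end{minipage}
\end{table}

The main theorem strengthens the conclusion of \cite{ARSV} in three ways.
\begin{itemize}
\item The time lower bound becomes nearly exponential.
\item For size $N^\epsilon$, the advantage may be any inverse polynomial rather than a constant.
\item Polynomial-time learning already fails at size $(\log N)^{1+o(1)}$, where the exponent $1$ is optimal.
\end{itemize}
Our assumption differs from theirs, and we do not know an implication between the two.

\section{Regular Expressions}

The alphabet is $\{0,1\}$ and logarithms are base two. An RE is built from $\emptyset,\varepsilon,0,1$ by union ($\vee$), concatenation and Kleene star. Following \cite{ARSV}, its size $|R|$ counts atoms, unions and stars. We use no intersection, complement or counting operator. Thus $R^r$ abbreviates $r$ concatenated copies and has size $r|R|$. We write $\Sigma$ for $(0\vee1)$.

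We will use the following \emph{trie bound}: a finite language whose strings have $t\ge1$ distinct prefixes in total has an RE of size $O(t)$. To obtain it, group the strings by their first symbol and recurse.

An RE of size $s$ has an equivalent nondeterministic automaton with $O(s)$ states. Our lower bounds therefore also apply to such automata, and they apply to every extension of the RE syntax.

\section{Learning Models}

\paragraph{PAC learning.}
The learner knows $N$ and $s$. It receives independent examples $(z,R(z))$, where $z\in\{0,1\}^N$ is drawn from a distribution $\mathcal D$, $|R|\le s$, and $R(z)$ indicates whether $R$ matches $z$. A \emph{$\gamma$-weak learner} outputs, with probability at least $3/4$, a hypothesis of error at most $1/2-\gamma$ under $\mathcal D$. The hypothesis need not be an RE. The learner has \emph{time $T$} if both learning and evaluating the hypothesis take at most $T$ steps. A distribution-free learner must succeed for every $\mathcal D$. A uniform-distribution learner need only succeed when $\mathcal D$ is uniform.

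\paragraph{Membership queries.}
In the PAC+MQ model, the learner may also ask for $R(z)$ at points $z\in\{0,1\}^N$ of its choice before it outputs its hypothesis.

\paragraph{Exhaustive search.}
The syntax tree of an RE of size $s$ has at most $2s$ nodes, so there are $2^{O(s)}$ such REs. By Occam's razor~\cite{BEHW}, any one of them that agrees with $O(s/\epsilon)$ examples has error at most $\epsilon$ with probability at least $3/4$. This gives the upper bound in Table~\ref{tab}, for every $\mathcal D$ and without queries.

\section{Near-Exponential Hardness of PAC Learning}

\subsection{The lower bound under the uniform distribution}

\paragraph{Learning parity with noise.}
For $\sigma\in\F_2^n$, a sample from $\LPN_{\sigma,\eta}$ is a vector $(a,\langle a,\sigma\rangle+e)\in\F_2^{n+1}$, where $a$ is uniform and $e\sim\Ber(\eta)$~\cite{BFKL}. For $\eta=n^{-\delta}$, the best known algorithms take time $2^{\Theta(\eta n)}$; see \cite{CSZ,Mao} for recent accounts. We assume that this is optimal up to the constant in the exponent.

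\begin{assumption}[Exponential Hardness of Low-Noise LPN]\label{ass}
For every constant $0<\delta<1$ there is $\alpha>0$ such that the following holds for all large $n$ and $\eta=1/\lfloor n^\delta\rfloor$. No randomized circuit of size $2^{\alpha\eta n}$ distinguishes samples from $\LPN_{\sigma,\eta}$, with $\sigma$ uniform, from uniform samples with advantage $1/3$.
\end{assumption}

We use only the case $\delta=600/601$. The numerical constants in this paper have not been optimized.

\begin{theorem}[Near-Optimal Hardness under the Uniform Distribution]\label{thm:main}
Suppose Assumption~\ref{ass} holds. There is an absolute constant $\epsilon_0>0$ with the following property. Let $c\ge1$ be a constant, and let $s=s(N)$ satisfy
\[
s\le N^{\epsilon_0}\qquad\text{and}\qquad s/\log^3s=\omega(\log N).
\]
Then every $s^{-c}$-weak learner for REs of size $s$ under the uniform distribution on $\{0,1\}^N$ takes time $2^{\Omega(s/\log^3s)}$.
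\end{theorem}

Taking $s=\lfloor N^{\min(\epsilon,\epsilon_0)}\rfloor$ covers size $N^\epsilon$ and every inverse-polynomial advantage. Taking $s=\lfloor\log N\,(\log\log N)^4\rfloor$ gives the lower bound $N^{\Omega(\log\log N)}$.

The theorem follows from an unconditional reduction.

\begin{theorem}[Noisy Sparse Parities $\to$ REs of Nearly Linear Size]\label{thm:red}
Fix positive integers $c$ and $\kappa$. Let $\lambda$ be a sufficiently large power of two, let $1/\eta$ be an integer, and suppose
\[
\lambda^{600}\le1/\eta\le n\le\lambda^\kappa,\qquad k\le n,\qquad N\ge n^3.
\]
Put $s_0=C_0(k+\lambda)\log^3\lambda$, for a suitable constant $C_0=C_0(c,\kappa)\ge1$. Suppose REs of size $s_0$ have a $\lambda^{-c}$-weak learner under the uniform distribution on $\{0,1\}^N$ with time $T\le2^{\lambda/4}$. Then there is an algorithm with time $T\cdot N^{O(1)}$ that
\begin{itemize}
\item accepts samples from $\LPN_{\sigma,\eta}$ with probability at least $2/3$, for every $\sigma$ of Hamming weight at most $k$;
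\item accepts uniform samples with probability $o(1)$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:red} contains the proof. It has two ingredients.

The first removes the noise. Take $m$ LPN samples with unknown noise vector $e$. For any invertible matrix $G$ and vector $v$, linear combinations of the samples give new samples whose noise vector is $v+Ge$. For certain read-once formulas $\Phi$, we choose $(v,G)$ at random so that $v+Ge$ is uniform and yet $\Phi(v+Ge)$ is known. Both statements hold up to an error of $2^{-\Omega(\lambda)}$. We can therefore supply exponentially many uniform, correctly labeled examples of ``$\Phi$ applied to secret parities''.

The second keeps the expression small. The formula has polynomially many variables, and we cannot afford a copy of the secret for each. A Kleene star lets all the inputs of a gate share one subexpression. The fan-in of the gate is then determined by the random string, and with inverse-polynomial probability it is too small for the first ingredient to work. A learner with exponentially many examples would see such strings. We make the target accept them through a separate branch of a union. This branch has to count to $\lambda$, but it contains no secret, so the two costs add rather than multiply.

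To apply the reduction we need a sparse secret. The next lemma is due to Applebaum, Cash, Peikert and Sahai~\cite{ACPS}.

\begin{lemma}[Short Secrets]\label{lem:short}
There is an efficient transformation, failing with probability at most $2^{-n}$, that maps samples from $\LPN_{\sigma_0,\eta}$ to samples from $\LPN_{\sigma,\eta}$ with $\sigma\sim\Ber(\eta)^n$. It maps uniform samples to uniform samples.
\end{lemma}
\begin{proof}
Among the first $2n$ samples, select $n$ whose first components form an invertible matrix $A_0$, looking only at these components. This fails with probability at most $2^{-n}$. The selected labels are $b_0=A_0\sigma_0+\sigma$ with $\sigma\sim\Ber(\eta)^n$. Map each later sample $(a,b)$ to $(a',b+\langle a',b_0\rangle)$, where $a'=(A_0^{-1})^{\top}a$. The vector $a'$ is uniform. The new label is $\langle a',\sigma\rangle+e$ if $b=\langle a,\sigma_0\rangle+e$, and it is uniform if $b$ is.
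\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $c$ is an integer. Set $\epsilon_0=1/1803$. Apply Theorem~\ref{thm:red} with $2c$ in place of $c$ and with
\[
n=\lambda^{601},\qquad\eta=\lambda^{-600},\qquad k=2\lambda,
\]
where $\lambda$ is the largest power of two for which $s_0\le s$. Then $\lambda=\Theta(s/\log^3s)$ and $\sqrt s\le\lambda\le s$. It follows that $N\ge n^3$, $s^{-c}\ge\lambda^{-2c}$ and $N=2^{o(\lambda)}$.

Suppose the learner has time at most $2^{a\lambda}$ for a constant $a\le1/4$. Since $\eta n=\lambda$, the secret produced by Lemma~\ref{lem:short} has weight at most $k$ with probability $1-o(1)$. We obtain an LPN distinguisher with advantage $2/3-o(1)$ and circuit size $2^{O(a\lambda)+o(\lambda)}$. For small enough $a$ and all large $N$, this contradicts Assumption~\ref{ass}.
\end{proof}

Theorem~\ref{thm:red} also applies at higher noise rates. Suppose only that LPN with $\eta=1/\lfloor n^\delta\rfloor$ is hard for polynomial-size circuits, for some $0<\delta<1$. Take $k=n$, $\lambda=\Theta(n^{\delta/600})$ and $N=\lceil n^{\max(3,2/\epsilon)}\rceil$. This rules out polynomial-time learning of REs of size $N^\epsilon$ with any inverse-polynomial advantage.

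\subsection{Comparison to earlier work}

The closest result is the uniform-distribution theorem of \cite{ARSV}, which builds on the work of Daniely and Vardi~\cite{DV} on automata and other classes. Like them, we turn a learner into a distinguisher by testing its hypothesis on held-out examples. Vardi~\cite{Var} recently proved quantitative lower bounds for juntas and decision trees from learning with errors. These transfer to REs through DNFs, but the resulting bounds are distribution-free and at most quasi-polynomial.

Constant-depth formulas of secret parities were proposed as candidate weak pseudorandom functions (PRFs) by Akavia et al.~\cite{ABGKR} and Boyle et al.~\cite{BCGIKS}, and our targets have this general shape. Low-depth PRFs were derived from LPN by Yu and Steinberger~\cite{YS} and by Ding, Jain and Komargodski~\cite{DJK25,DJK26}. Low depth alone does not give a short RE, because an RE reads its input once and a uniform string contains no helpful repetitions.

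Using linear combinations of LPN samples to create dependent noise is an idea that appears in the work of Golowich, Moitra and Rohatgi~\cite{GMR}. Describing ill-formed strings by a small union goes back to Meyer and Stockmeyer~\cite{MS}. Our sampler uses a low-density parity-check matrix~\cite{Gal}, and its even/odd acceptance rule resembles that of von Neumann~\cite{vN}.

\section{Near-Exponential Hardness of MQ Learning}

\begin{theorem}[Near-Optimal Distribution-Free Hardness with Queries]\label{thm:mq}
Suppose Assumption~\ref{ass} holds. There is an absolute constant $C$ with the following property. Let $c\ge1$ be a constant, and let $s=s(N)$ satisfy $s\le2^{\sqrt{\log N}/C}$ and $s/\log^Cs=\omega(\log N)$. Then every distribution-free $s^{-c}$-weak PAC+MQ learner for REs of size $s$ on $\{0,1\}^N$ takes time $2^{\Omega(s/\log^Cs)}$.
\end{theorem}

We use a PRF with a sparse key, constructed in Appendix~\ref{app:prf}.

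\begin{lemma}[A Shallow PRF with a Sparse Key]\label{lem:prf}
Suppose Assumption~\ref{ass} holds. There is $\beta>0$ such that the following is true for all large powers of two $\lambda$, with $n=\lambda^{601}$ and $\eta=\lambda^{-600}$. There is a distribution over fan-in-two circuits $F(\sigma,x)$, where $\sigma\in\F_2^n$ and $x\in\{0,1\}^\lambda$, of size $\poly(\lambda)$ and depth $O(\log^2\lambda)$. For $\sigma\sim\Ber(\eta)^n$, no circuit of size $2^{\beta\lambda}$ that is given $F$ distinguishes the oracle $F(\sigma,\cdot)$ from a random function with advantage $1/3$.
\end{lemma}

The circuit $F$ is too large to be stored in the RE. We place a program for it in every example, and store only $\sigma$ and a short secret fingerprint of the program. As in the work of Angluin and Kharitonov~\cite{AK}, queries that fail authentication receive a fixed answer. The fingerprint is the powering construction of \cite{AGHP}.

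\begin{proof}[Proof of Theorem~\ref{thm:mq}]
By Barrington's theorem~\cite{Bar}, $F$ is computed by a program $\pi=(\pi_0,\dots,\pi_{I-1})$ of length $I=2^{O(\log^2\lambda)}$, which can be constructed in time $2^{O(\log^2\lambda)}$. An instruction $(j,g_0,g_1)$ contributes $g_b\in S_5$ when variable $j$ has value $b$. The product of the contributions is the identity exactly when $F=0$. Number the variables from $0$, with the bits of $x$ first.

Choose $d=O(\log^2\lambda)$ so that $2^d\ge\max(2I,n+\lambda)$ and an instruction fits in $d$ bits. View instructions as elements of $\F_{2^d}$, reading unused codes as trivial instructions. Identify each $j\in\{0,\dots,4^d-1\}$ with a pair $(a_j,b_j)\in\F_{2^d}\times\F_2^d$.

\paragraph{Encoding.}
For any $\pi'\in\F_{2^d}^I$ and $x\in\{0,1\}^\lambda$, the string $\Enc(\pi',x)$ consists of $\lfloor N/L\rfloor$ records of $L=\poly(d)$ bits. The remaining bits, fewer than $L$, are ignored throughout. We require $N\ge I4^dL$. Record number $t\ge0$ contains:
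\begin{enumerate}
\item the row $i=\min(\lfloor t/4^d\rfloor,I)$ and the column $j=t\bmod4^d$;
\item the instruction $\pi'_i$, where $\pi'_I=0$, and the input bit $x_{t\bmod\lambda}$;
\item the check bit $\langle\pi'_ia_j^i,b_j\rangle$;
\item a pair $(h_0,h_1)\in S_5^2$. If $i<I$ and $\pi'_i=(j,g_0,g_1)$ for this column $j$, the pair is $(g_{x_j},g_{x_j})$ when $j<\lambda$ and $(g_0,g_1)$ when $j\ge\lambda$. Otherwise both entries are the identity;
\item the gate values of a fixed circuit of size $\poly(d)$ that verifies the counter, the derived fields 3 and 4, and that the instruction is unchanged within a row. It reads fields 1--4 of this record and of the previous one. A separate circuit is used for $t=0$.
\end{enumerate}
Since $\lambda$ divides $4^d$, the bit $x_j$ needed in field 4 is the input bit of that record.

Call a string \emph{well formed} if it equals some $\Enc(\pi',x)$. This is equivalent to two conditions. First, $\poly(d)$ constraints on at most three bits each hold in the first record and in each pair of consecutive records. Second, input bits that are $\lambda$ records apart agree.

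\paragraph{The target and its size.}
Choose columns $j_1,\dots,j_\lambda$ independently and uniformly. Assume that $\sigma$ has weight at most $2\lambda$, which holds with probability $1-o(1)$. The target $R$ is the union of three expressions.

The first matches the strings that are not well formed. Apart from the test of the first record, it has the form $(\Sigma^L)^\star V\Sigma^\star$. Here $V$ is a union of $\poly(d)$ patterns of length $2L$ or $(\lambda+1)L$ that describe violations.

The second matches a well-formed string if, for some $r$, the parity of the check bits in column $j_r$ differs from its value for $\pi$. For each $r$ this is a two-state automaton on records, and each transition is described by an RE of size $\poly(d)$.

The third multiplies one element of $S_5$ per record and accepts if the product is not the identity. It takes $h_1$ if the column names a nonzero coordinate of $\sigma$, and $h_0$ otherwise. This is a $120$-state automaton on records. Use a trie for the support of $\sigma$, and fill each branch leaving the trie with copies of $\Sigma$. This describes every transition by an RE of size $\lambda\,\poly(d)$.

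State elimination converts an automaton with constantly many states into an RE with constantly many copies of each transition. We append $(\Sigma\vee\varepsilon)^{L-1}$ to the last two expressions to skip the ignored bits. Altogether $|R|\le\lambda\log^C\lambda$ for a suitable $C$. Let $\lambda$ be the largest power of two not exceeding $s/\log^Cs$. For $C$ large enough, we have $|R|\le s$ and $N\ge I4^dL$. Also $N=2^{o(\lambda)}$.

\paragraph{Distinguisher.}
Suppose the learner has time $T\le2^{a\lambda}$, with $a\le1/4$. Given $F$ and an oracle $\mathcal O$, give it examples $(\Enc(\pi,x),\mathcal O(x))$ with $x$ uniform. Answer a query $\Enc(\pi,x)$ by $\mathcal O(x)$, and every other query by $1$. Accept if the hypothesis has error at most $1/2-s^{-c}/2$ on $\lceil\lambda s^{2c}\rceil$ fresh examples.

Let $\mathcal O=F(\sigma,\cdot)$. An answer can differ from $R$ only at a query $\Enc(\pi',x)$ with $\pi'\ne\pi$. The nonzero polynomial $\sum_i(\pi'_i+\pi_i)Y^i$ vanishes on at most half of $\F_{2^d}$. A random column therefore has different parities for $\pi$ and $\pi'$ with probability at least $1/4$. The simulation is independent of $j_1,\dots,j_\lambda$, so all its answers agree with $R$ except with probability $T(3/4)^\lambda=o(1)$. By Hoeffding's inequality, the distinguisher accepts with probability at least $3/4-o(1)$.

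If $\mathcal O$ is random, then with probability $1-o(1)$ the test points are distinct and were not queried earlier. The distinguisher then accepts with probability $o(1)$. Its size is $2^{O(a\lambda)+o(\lambda)}$, which contradicts Lemma~\ref{lem:prf} for small $a$.
\end{proof}

\section{Discussion and Open Questions}

Under Assumption~\ref{ass}, a learner can save at most a polylogarithmic factor in the exponent over enumerating all expressions. This remains so if it is given uniform examples, or if it is given membership queries and must handle every distribution.

Three questions remain. First, can the factor $\log^3s$ be removed? One logarithm pays for naming a coordinate of the secret, and the other two pay for gates of logarithmic fan-in. Second, does a nearly exponential bound follow from LPN with constant noise? Our sampler needs a noise rate well below the reciprocal of the number of bits it handles. Third, our results do not settle the question of \cite{ARSV} about polynomial-time learning of plain REs when the distribution is uniform \emph{and} queries are allowed.

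\appendix

\section{From Noisy Parities to Uniform Examples of a Regular Expression}\label{app:red}

This appendix proves Theorem~\ref{thm:red}. Asymptotic notation refers to $\lambda\to\infty$ and may depend on $c$ and $\kappa$. Distance means total variation distance, and $|e|$ is the Hamming weight of $e$. Put
\[
w=5\log\lambda,\qquad q=2^{-w}=\lambda^{-5},\qquad p=q^4=\lambda^{-20},\qquad M=\lambda^{13}.
\]

\subsection{Absorbing the noise}

Draw a matrix $H\in\F_2^{\lambda^2\times M}$ whose columns are independent sums of $28$ independent uniform unit vectors. Every column has weight at most $28$. Call $H$ \emph{good} if $He\ne0$ whenever $1\le|e|\le\lambda$.

\begin{lemma}\label{lem:H}
The matrix $H$ is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
If $j\le\lambda$ given columns sum to zero, their $28j$ unit vectors can be matched into equal pairs. There are at most $(28j)^{14j}$ matchings, and each consists of equal pairs with probability $\lambda^{-28j}$. A union bound gives failure probability at most $\sum_{j\ge1}\bigl(M(28/\lambda)^{14}\bigr)^j=o(1)$.
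\end{proof}

A \emph{recipe} on $m$ bits is a pair $(v,G)$, where $v\in\F_2^m$ and $G$ is an invertible $m\times m$ matrix over $\F_2$. Its \emph{outcome} is $v+Ge$, where $e\sim\Ber(\eta)^m$ is independent of the recipe.

\begin{lemma}[Sampling a Disjunction through Noise]\label{lem:or}
Partition $m\le M$ coordinates into nonempty cells. For each cell $i$, let $A_i$ be a set of assignments to that cell, of density $p_i$. Suppose that $p_i$ and membership in $A_i$ are computable in time $\poly(\lambda)$, and that more than $\lambda^3$ cells have $p_i\ge p$. Write $v_i$ for the restriction of $v$ to cell $i$, and let
\[
\Omega=\{v\in\F_2^m:\ v_i\in A_i\text{ for some }i\}.
\]
Given $H$, one can sample a recipe in expected time $\poly(\lambda)$. If $H$ is good, its outcome is within distance $2^{-\lambda}$ of uniform on $\Omega$.
\end{lemma}

\begin{proof}
We first choose $G$ as a function of $v$, so that the outcome stays in $\Omega$. We then choose the distribution of $v$, so that the outcome is uniform.

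\emph{Step 1: the matrix.}
For each cell $j$, define layers $0,\dots,\lambda$. Layer $0$ is the cell $j$. The other layers are formed from the first $\lambda^3$ cells $i\ne j$ with $p_i\ge p$, in groups of $\lambda^2$. For $e\in\F_2^m$, let $e^{(t)}$ be its restriction to layer $t$, padded with zeros to length $M$. For $1\le t\le\lambda$, the vector $He^{(t-1)}$ indicates a subset of the cells of layer $t$. Let $J(j,e)$ be the union of these subsets. Then $|J(j,e)|\le28|e|$.

The \emph{root} of $v\in\Omega$ is the first cell $j$ with $v_j\in A_j$. Given $v$ with root $j$, draw independent uniform $a_i\in A_i$ for the cells in layers $1,\dots,\lambda$, and set
\[
Ge=e+\sum_{i\in J(j,e)}(v_i+a_i).
\]
Each summand is placed in the coordinates of its cell. The indicator of $i\in J(j,e)$ is linear in $e$, so $G$ is linear. The map $G-I$ sends vectors supported on layer $t<\lambda$ to vectors supported on layer $t+1$. It sends vectors supported on the remaining coordinates to zero. Hence $G-I$ is nilpotent and $G$ is invertible.

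The outcome is obtained from $v$ by replacing $v_i$ with $a_i$ for every $i\in J(j,e)$, and then adding $e$. Suppose $H$ is good and $|e|\le\lambda$. Then $e$ vanishes on some layer; let $t$ be the first. If $t=0$, the root is unchanged. If $t>0$, then $He^{(t-1)}\ne0$, so some cell $i$ of layer $t$ ends with value $a_i$. In both cases the outcome lies in $\Omega$. Thus, for every $v\in\Omega$,
\begin{equation}\label{eq:stay}
\Pr[v+Ge\notin\Omega]\le\Pr[|e|>\lambda]\le(M\eta)^\lambda\le2^{-\lambda}.
\end{equation}

\emph{Step 2: the transition probabilities.}
Let $\theta=\eta/(1-\eta)$. For $v\in\Omega$ with root $j$, call $e$ \emph{compatible} with $(x,v)$ if $x+e$ agrees with $v$ outside $J(j,e)$ and $(x+e)_i\in A_i$ for all $i\in J(j,e)$. Define
\[
B(x,v)=\sum_{e\ne0\text{ compatible with }(x,v)}\ \theta^{|e|}\prod_{i\in J(j,e)}\frac1{|A_i|}.
\]
Treating $e=0$ separately, we get
\begin{equation}\label{eq:kernel}
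\Pr[v+Ge=x\mid v]=(1-\eta)^m\bigl(\mathbf 1[x=v]+B(x,v)\bigr).
\end{equation}

\emph{Step 3: a backward step.}
We give a procedure that, from $x$, moves to each $v\in\Omega$ with probability exactly $B(x,v)$, and otherwise stops. Let $r\le M$ be the number of cells, and let $Q$ be the distribution $\Ber(1/(2M))^m$.
\begin{enumerate}
\item Draw a uniform cell $j$ and $e\sim Q$, and put $J=J(j,e)$. Stop unless $e\ne0$ and $(x+e)_i\in A_i$ for all $i\in J$.
\item Form $v$ from $x+e$ by resampling the cells of $J$ uniformly. Stop unless $v\in\Omega$ and its root is $j$.
\item Move to $v$ with probability $\xi=r\theta^{|e|}\big/\bigl(Q(e)\prod_{i\in J}p_i\bigr)$. Otherwise stop.
\end{enumerate}
We have $Q(e)\ge\frac12(2M)^{-|e|}$ and $\theta\le2\lambda^{-600}$. For $e\ne0$ this gives
\[
\xi\le2M\bigl(2M\theta p^{-28}\bigr)^{|e|}\le8\lambda^{26+560-600}\le\tfrac12.
\]
So the procedure is well defined, and it stops with probability at least $1/2$. Fix $v$ and a nonzero $e$ compatible with $(x,v)$, and let $m_i$ be the number of bits in cell $i$. The probability of drawing $e$ and moving to $v$ is
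\[
\frac1r\,Q(e)\Bigl(\prod_{i\in J}2^{-m_i}\Bigr)\xi=\theta^{|e|}\prod_{i\in J}\frac1{|A_i|}.
\]
No other $e$ leads to $v$, so the total probability is $B(x,v)$.

\emph{Step 4: the distribution of $v$.}
Start at $x\in\Omega$ and repeat the backward step until it stops. Let $f(x)$ be the probability that the number of moves is even. Then $f(x)\ge1/2$, and conditioning on the first step gives
\begin{equation}\label{eq:even}
f(x)=1-\sum_{v\in\Omega}B(x,v)f(v).
\end{equation}
Draw $v$ uniformly from $\Omega$, run this process from $v$, and keep $v$ if the number of moves is even. Otherwise start again. The kept vector has distribution $f(v)/Z$, where $Z=\sum_{v\in\Omega}f(v)$. Choose $G$ as in Step~1, with fresh randomness. By \eqref{eq:kernel} and \eqref{eq:even}, every $x\in\Omega$ is the outcome with probability
\[
\frac{(1-\eta)^m}{Z}\Bigl(f(x)+\sum_{v\in\Omega}B(x,v)f(v)\Bigr)=\frac{(1-\eta)^m}{Z}.
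\]
Conditioned on lying in $\Omega$, the outcome is therefore exactly uniform. Now \eqref{eq:stay} gives the distance bound.

The set $\Omega$ and each $A_i$ from which we sample have density at least $p$, so rejection sampling is efficient. The expected numbers of restarts and backward steps are constant. All coin biases are rationals with $\poly(\lambda)$ bits, and such coins can be sampled exactly in expected polynomial time.
\end{proof}

\paragraph{The formulas.}
We use read-once formulas with four levels. An \emph{item} is a NOR of $w$ variables, a \emph{block} is a NOR of items, and a \emph{tribe} is a NOR of blocks. The formula $\Phi$ is the XOR of its tribes. An empty NOR equals $1$ and an empty XOR equals $0$.

A block is \emph{light} if it has at most $2w/q$ items. On uniform inputs, an item equals $1$ with probability $q$. A light block equals $1$ with probability at least $(1-q)^{2w/q}\ge4^{-2w}=p$. Call $\Phi$ \emph{good} if
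\begin{itemize}
\item it has at most $\lambda^{19}$ variables, and each tribe has at most $M$ variables;
\item each block has more than $\lambda^3$ items, and each tribe has more than $\lambda^3$ light blocks.
\end{itemize}
Write $\bar\sigma=(\sigma,1)\in\F_2^{n+1}$.

\begin{lemma}[Noiseless Examples from Noisy Samples]\label{lem:formula}
Given $H$, a good formula $\Phi$ on $m$ variables, and $m$ samples, one can compute a pair $(X,y)\in\F_2^{m\times(n+1)}\times\F_2$ in expected time $\poly(\lambda)$ such that:
\begin{enumerate}
\item[(a)] If the samples come from $\LPN_{\sigma,\eta}$ and $H$ is good, then $(X,y)$ is within distance $\lambda^{19}2^{-\lambda}$ of $(U,\Phi(U\bar\sigma))$, where $U$ is a uniform matrix.
\item[(b)] If the samples are uniform, then $X$ is uniform and independent of $y$, and $y$ is distributed as the value of $\Phi$ on a uniform input.
\end{enumerate}
\end{lemma}
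\begin{proof}
Draw a uniform $v^\circ\in\F_2^m$, let $y=\Phi(v^\circ)$, and retain only the values of the tribes. Conditioned on these values, the assignments to different tribes are independent.

A tribe of value $0$ is uniform subject to some block having value $1$. Apply Lemma~\ref{lem:or} to it, with the blocks as cells. In a tribe of value $1$ the blocks are independent, and each is uniform subject to some item having value $1$. Apply Lemma~\ref{lem:or} to each of these blocks, with the items as cells.

There are at most $\lambda^{19}$ applications. Combine their recipes into one block-diagonal recipe $(v,G)$. If $H$ is good, then $(v+Ge,y)$ is within distance $\lambda^{19}2^{-\lambda}$ of $(v^\circ,\Phi(v^\circ))$.

Arrange the samples as the rows of $(A,b)$, and output $X=(GA,\,Gb+v)$ together with $y$. In case (a), $b=A\sigma+e$, so $X\bar\sigma=v+Ge$. Since $G$ is invertible, $GA$ is uniform and independent of $(v,G,e,y)$. Replacing $v+Ge$ by $v^\circ$ therefore gives exactly the distribution $(U,\Phi(U\bar\sigma))$. In case (b), $X$ is uniform for every fixed $(v,G,y)$.
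\end{proof}

\subsection{Reading a formula from a uniform string}

Put $\rho=c+17$ and $\ell=\lceil\log(n+1)\rceil=O(\log\lambda)$. We define several types of strings. Each type is a prefix-free language, and an infinite uniform string almost surely begins with a string of that type.

\paragraph{Runs.}
Fix an integer $u$. A \emph{separator} is a string $1^j0$ with $0\le j<u+2\log\lambda$. It is a \emph{tick} if $j\ge u$. The \emph{stop} is $1^{u+2\log\lambda}$. A \emph{run} over a given type consists of zero or more pairs, each a separator followed by an element of that type, and then the stop.

In a uniform string, the number of elements of a run is geometric, with stopping probability $2^{-u}\lambda^{-2}$. The elements are independent of each other and of the separators.

\paragraph{The types.}
An \emph{address} is a string in $(00\vee01)^\star1$. We call $00$ and $01$ its \emph{digits}. Fix $n+1$ addresses with $\ell$ digits to name the \emph{indices} $1,\dots,n+1$. Each has probability $2^{-(2\ell+1)}$. A \emph{letter} is an address followed by one \emph{payload} bit. Its value is the payload if the address names an index $i$ with $\bar\sigma_i=1$, and is $0$ otherwise. The other types are as follows.
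\begin{center}
\begin{tabular}{llll}
\toprule
Type & Concatenation of & $u$ & Value\\
\midrule
word & $\rho$ runs of letters & $2\ell+1$ & XOR of its letters\\
item & $w$ words & & NOR of its words\\
block & $w$ runs of items & $3\log\lambda$ & NOR of its items\\
tribe & $\rho$ runs of blocks & $3\log\lambda$ & NOR of its blocks\\
sentence & $\rho$ runs of tribes & $3\log\lambda$ & XOR of its tribes\\
\bottomrule
\end{tabular}
\end{center}
In the last three rows the stopping probability is $q$.

The \emph{skeleton} of a sentence is obtained by erasing its payloads. Parsing does not depend on the payloads, so they are independent and uniform given the skeleton. The skeleton determines a formula $\Phi$ with one variable for each word. The value of the sentence is $\Phi$ applied to the values of its words.

A word, block or tribe is \emph{short} if each of the runs listed for it in the table has fewer than $\lambda$ ticks. Only the run's own separators count here. A sentence is \emph{flagged} if it contains a short word, block or tribe. It is \emph{good} if it is not flagged, it has length at most $n^3$, its formula is good, and every word contains all $n+1$ indices. Both properties depend only on the skeleton.

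\begin{lemma}\label{lem:shape}
For the sentence that begins an infinite uniform string:
\begin{enumerate}
\item[(a)] It is flagged with probability at most $\lambda^{-c-1}$.
\item[(b)] Except with probability $\lambda^{O(1)}2^{-\lambda}$, it has length at most $n^3$ and is either flagged or good.
\item[(c)] The bias $\Delta=\E_v(-1)^{\Phi(v)}$ of its formula on uniform inputs satisfies $\E|\Delta|\le\lambda^{-\rho}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expected number of components of a given type with a given property equals the expected number of such components times the probability that a fresh one has the property. All union bounds below are taken in this way.

(a) The expected number of words, blocks and tribes is $O(w^2q^{-3})\le\lambda^{16}$. Given that a separator or stop begins with $1^u$, it is the stop with probability $\lambda^{-2}$. So a run has fewer than $\lambda$ ticks with probability at most $1/\lambda$. Since $w\ge\rho$, a word, block or tribe is short with probability at most $\lambda^{-\rho}$. The sentence is flagged with probability at most $\lambda^{16-\rho}=\lambda^{-c-1}$.

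(b) The expected number of runs and letters is $\lambda^{O(1)}$. For a single run or letter, each of the following events has probability at most $2^{-\lambda}$.
\begin{itemize}
\item \emph{A run has more than $2^u\lambda^3$ elements.} The probability is at most $e^{-\lambda}$.
\item \emph{An address has more than $\lambda$ digits.}
\item \emph{A run of letters has at least $\lambda$ ticks and misses a given index $i$.} A separator--letter pair has a tick with probability at most $2^{-u}$, and has index $i$ with probability $2^{-u}$. Given that it has at least one of the two, it has index $i$ with probability at least $1/2$. The first $\lambda$ such pairs would all have to miss $i$.
\item \emph{A run with $u=3\log\lambda$ has at least $\lambda$ ticks and at most $8\lambda^3$ elements.} The probability is at most $\binom{8\lambda^3}{\lambda}\lambda^{-3\lambda}\le8^\lambda/\lambda!$.
\item \emph{A run has more than $8\lambda^3$ blocks, and fewer than $2\lambda^3$ of the first $8\lambda^3$ are light.} A block has at most $w/q$ items in expectation, so it is light with probability at least $1/2$. Hoeffding's inequality gives the bound $e^{-\lambda^3}$.
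\end{itemize}
Since $n\le\lambda^\kappa$, none of these events occurs anywhere in the sentence, except with probability $\lambda^{O(1)}2^{-\lambda}$.

Suppose none occurs. A tribe then has at most $\rho w^2\lambda^{12}\le M$ words, and the sentence has at most $\rho^2w^2\lambda^{18}\le\lambda^{19}$ words. A word has $O(n^2\lambda^3)$ letters, each taking $O(\lambda)$ bits with its separator. The total length is $O(n^2\lambda^{23})\le n^3$. If the sentence is not flagged, every word, block and tribe has a run with at least $\lambda$ ticks. The absence of the last three events then gives the remaining conditions for goodness.

(c) The number of elements of a run with stopping probability $q$ has generating function $\phi(t)=q/(1-(1-q)t)$. Let $\mu$ be the probability that a given block of $\Phi$ equals $1$ on uniform inputs. Over the choice of the skeleton,
\[
\E\mu=\phi(1-q)^w=(2-q)^{-w}=(1+o(1))q,\qquad
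\E\mu^2=\phi((1-q)^2)^w=(3-3q+q^2)^{-w}=o(q).
\]
A tribe equals $1$ with probability $\nu=\prod(1-\mu)$, where the product is over its blocks. Hence
\[
\E\nu=\phi(1-\E\mu)^\rho\to2^{-\rho},\qquad
\E\nu^2=\phi(1-2\E\mu+\E\mu^2)^\rho\to3^{-\rho}.
\]
Since $4(2^{-\rho}-3^{-\rho})>2^{-\rho}$, we have $\E(1-2\nu)^2\le1-2^{-\rho}$ for large $\lambda$. Finally, $\Delta$ is the product of $1-2\nu$ over the tribes. Therefore
\[
\E\Delta^2\le\phi(1-2^{-\rho})^\rho\le(2^\rho q)^\rho\le\lambda^{-2\rho}.\qedhere
\]
\end{proof}

\subsection{The regular expression and its size}

\begin{lemma}\label{lem:re}
For every $\sigma$ of weight at most $k$ there is an RE $R_\sigma$ of size $O((k+\lambda)\log^3\lambda)$ that matches exactly the strings beginning with a sentence that is flagged or has value $1$.
\end{lemma}
\begin{proof}
For each type we build four expressions. The expression $\mathsf X$ matches all strings of the type, and $\mathsf X_0,\mathsf X_1$ match those of value $0$ and $1$. The expression $\mathsf X_!$ matches those that are short or contain a short component. All types are prefix-free, so every match below follows the unique parse.

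\emph{Letters.}
Let $\mathsf A=(00\vee01)^\star1$. Let $\mathsf K$ match the addresses of the at most $k+1$ indices in the support of $\bar\sigma$. By the trie bound, $|\mathsf K|=O((k+1)\ell)$.

Let $P$ be the set of all prefixes of the digit sequences of these addresses. Any other address either has its digit sequence in $P$, with fewer than $\ell$ digits, or leaves $P$ at some first digit. The other addresses are therefore matched by $\overline{\mathsf K}=\mathsf P'1\vee\mathsf P''\mathsf A$. Here $\mathsf P'$ matches the members of $P$ with fewer than $\ell$ digits, and $\mathsf P''$ matches $P\{00,01\}\setminus P$. The trie bound gives $|\overline{\mathsf K}|=O((k+1)\ell)$. For letters we take
\[
\mathsf X=\mathsf A\Sigma,\qquad \mathsf X_1=\mathsf K1,\qquad \mathsf X_0=\mathsf A0\vee\overline{\mathsf K}1,\qquad \mathsf X_!=\emptyset.
\]

\emph{Runs.}
Let $\mathsf D$ match the separators, $\mathsf T$ the ticks, $\mathsf Q$ the other separators, and $\mathsf Z$ the stop. Each has size $O(\log\lambda)$ by the trie bound. Let $\mathsf Y$ match a subset of the element type $\mathsf X$, and put
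\[
\mathsf E=\bigl(\mathsf{DX}_0\vee\mathsf{DX}_1(\mathsf{DX}_0)^\star\mathsf{DX}_1\bigr)^\star.
\]
We need the following properties of a run.
\begin{center}
\begin{tabular}{ll}
\toprule
all elements match $\mathsf Y$ & $(\mathsf{DY})^\star\mathsf Z$\\
some element matches $\mathsf Y$ & $(\mathsf{DX})^\star\mathsf{DY}(\mathsf{DX})^\star\mathsf Z$\\
the XOR of the values is $0$ & $\mathsf{EZ}$\\
the XOR of the values is $1$ & $\mathsf{EDX}_1(\mathsf{DX}_0)^\star\mathsf Z$\\
there are fewer than $\lambda$ ticks & $\bigl((\mathsf{QX})^\star\mathsf{TX}\vee\varepsilon\bigr)^{\lambda-1}(\mathsf{QX})^\star\mathsf Z$\\
\bottomrule
\end{tabular}
\end{center}
The first four use constantly many copies of their subexpressions. The last has size $O(\lambda(|\mathsf X|+\log\lambda))$ and contains none of $\mathsf X_0,\mathsf X_1,\mathsf X_!$.

\emph{Concatenations.}
For $r$ consecutive strings of a type $\mathsf X$, the property ``all match $\mathsf Y$'' is expressed by $\mathsf Y^r$. The property ``some matches $\mathsf Y$'' is expressed by $\bigvee_{i=1}^r\mathsf X^{i-1}\mathsf Y\mathsf X^{r-i}$, which has size $O(r|\mathsf Y|+r^2|\mathsf X|)$. We need an XOR across a concatenation only for the constant $r=\rho$, and there we list all the patterns.

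These constructions express both values of a NOR or an XOR, being short, and containing a short component. Applying them level by level gives the following sizes.
\begin{center}
\begin{tabular}{lll}
\toprule
Type & $|\mathsf X|$ & $|\mathsf X_0|+|\mathsf X_1|+|\mathsf X_!|$\\
\midrule
letter & $O(1)$ & $O((k+1)\log\lambda)$\\
word & $O(\log\lambda)$ & $O((k+\lambda)\log\lambda)$\\
item & $O(\log^2\lambda)$ & $O((k+\lambda)\log^2\lambda)$\\
block, tribe, sentence & $O(\log^3\lambda)$ & $O((k+\lambda)\log^3\lambda)$\\
\bottomrule
\end{tabular}
\end{center}
Take $R_\sigma=(\mathsf X_1\vee\mathsf X_!)\Sigma^\star$, using the expressions for sentences.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Choose $C_0$ so that $|R_\sigma|\le s_0$ in Lemma~\ref{lem:re}, and put $\gamma=\lambda^{-c}$. Draw $H$ once, at the start.

\paragraph{Generating an example.}
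Draw a uniform $z\in\{0,1\}^N$. If $z$ does not begin with a good sentence, output $(z,1)$.

Otherwise, let $\Phi$ be the formula of that sentence. Apply Lemma~\ref{lem:formula} to fresh samples to get $(X,y)$. For each word $j$ and index $i$, reset the payload of the first letter with index $i$ in word $j$, so that the XOR of all payloads with index $i$ in that word equals $X_{ji}$. Output the modified string with label $y$.

None of these steps uses $\sigma$, and the examples are independent given $H$. After the modification, word $j$ has value $(X\bar\sigma)_j$, so the sentence has value $\Phi(X\bar\sigma)$. If $X$ is uniform given $z$, the modified payloads are independent and uniform given the skeleton.

\paragraph{Distinguisher.}
Run the learner on generated examples, enforcing its time bound. Test its hypothesis on $\lambda/\gamma^2$ further examples. Accept if the empirical error is at most $1/2-\gamma/2$.

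\paragraph{Analysis (LPN samples).}
By Lemma~\ref{lem:H}, we may assume that $H$ is good, at a cost of $o(1)$. Given a good skeleton, Lemma~\ref{lem:formula}(a) shows that the generated example is within distance $\lambda^{19}2^{-\lambda}$ of a true example of $R_\sigma$ with that skeleton. For a flagged sentence of length at most $n^3$, the label $1$ is correct. By Lemma~\ref{lem:shape}(b), all other cases have total probability $\lambda^{O(1)}2^{-\lambda}$.

Each generated example is thus within distance $2^{-\lambda/2}$ of $(z,R_\sigma(z))$ with $z$ uniform. We use at most $2^{\lambda/4}+\lambda^{2c+1}$ examples, so the total distance is $o(1)$. On true examples the hypothesis has error at most $1/2-\gamma$ with probability at least $3/4$. By Hoeffding's inequality, the distinguisher accepts with probability at least $3/4-o(1)$.

\paragraph{Analysis (uniform samples).}
Given a good skeleton, Lemma~\ref{lem:formula}(b) shows that the label is independent of the output string and has bias $\Delta$. By Lemma~\ref{lem:shape}, every fixed hypothesis agrees with a generated label with probability at most
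\[
\tfrac12+\tfrac12\E|\Delta|+\Pr[z\text{ does not begin with a good sentence}]
\le\tfrac12+\lambda^{-\rho}+2\lambda^{-c-1}\le\tfrac12+\tfrac\gamma4.
\]
Given $H$, the test examples are independent of the hypothesis. By Hoeffding's inequality, the distinguisher accepts with probability at most $e^{-\lambda/8}$.

\paragraph{Conclusion.}
The expected running time is at most $T\cdot N^{O(1)}$. Reject if the computation exceeds twenty times this bound. The acceptance probability on LPN samples remains at least $3/4-1/20-o(1)\ge2/3$, and on uniform samples it remains $o(1)$.
\end{proof}

\section{A Shallow Pseudorandom Function with a Sparse Key}\label{app:prf}

\begin{proof}[Proof of Lemma~\ref{lem:prf}]
Call two distributions or oracles \emph{indistinguishable} if every circuit of size $t$ that distinguishes them with advantage at least $1/t$ has $t\ge2^{\Omega(\lambda)}$. This notion is preserved by reductions that lose factors polynomial in $t$ and $\lambda$.

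\paragraph{LPN with small advantage.}
Samples from $\LPN_{\sigma,\eta}$ with $\sigma$ uniform are indistinguishable from uniform samples. Indeed, adding $\langle a,\sigma'\rangle$ to each label, for a fresh uniform $\sigma'$, rerandomizes the secret and preserves uniform samples. Repeating a distinguisher $O(t^2)$ times, with fresh samples and a fresh $\sigma'$ each time, raises its advantage from $1/t$ to $1/3$. Assumption~\ref{ass} then applies, since $\eta n=\lambda$. By Lemma~\ref{lem:short}, the same conclusion holds for $\sigma\sim\Ber(\eta)^n$.

\paragraph{A weak PRF.}
Use the notation of Appendix~\ref{app:red} and fix a good $H$. Let $\Phi$ have $\lambda$ tribes, each with $1/q$ blocks, each with $\lceil(w\ln2)/q\rceil$ items. This formula is good. A block equals $1$ with probability $(1+o(1))q$, so a tribe equals $1$ with probability $1/e+o(1)$. The bias of $\Phi$ is therefore at most $2^{-\lambda}$.

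Define $g_\sigma(X)=\Phi(X\bar\sigma)$. As a function of $(\sigma,X)$, it has polynomial size and depth $O(\log\lambda)$. By Lemma~\ref{lem:formula}, independent pairs $(X,g_\sigma(X))$ with $X$ uniform are indistinguishable from uniform pairs, for either distribution of $\sigma$. In this reduction we cut off the sampler at $O(t)$ times its expected running time. By Markov's inequality, this loses at most a constant fraction of the advantage $1/t$.

\paragraph{From weak to strong.}
We use the following theorem of Naor and Reingold~\cite{NR}. A function $S:\{0,1\}^r\times\{0,1\}^r\to\{0,1\}^r$ is a \emph{synthesizer} if tables $(S(y_i,z_j))_{i,j}$, for independent uniform $y_i$ and $z_j$, are indistinguishable from uniform tables. Choose $2\lambda$ uniform $r$-bit strings $K_{i,b}$. On input $x$, combine $K_{1,x_1},\dots,K_{\lambda,x_\lambda}$ by a complete binary tree of applications of $S$. The resulting function is indistinguishable from a random function. The reduction loses factors polynomial in $\lambda$, the size of $S$ and the size of the distinguisher.

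Let $h\ge n$ be the number of bits in an input of $g$, and put $r=h^2$. Read $h$ keys $\sigma_i$ from the first argument of $S$ and $h$ inputs $X_j$ from the second. Let $S$ output the $h^2$ bits $g_{\sigma_i}(X_j)$. A hybrid argument over the keys shows that $S$ is a synthesizer. We obtain a PRF of depth $O(\log^2\lambda)$ with a key of $2\lambda r$ bits.

\paragraph{Shortening the key.}
Replace that key by $(g_\sigma(X_1),\dots,g_\sigma(X_{2\lambda r}))$. Here $\sigma\sim\Ber(\eta)^n$, and the $X_i$ are independent uniform matrices built into the circuit $F$. Even given the $X_i$, this string is indistinguishable from a uniform key. The replacement adds $O(\log\lambda)$ to the depth, and the size remains polynomial.
\end{proof}

\end{document}
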